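# A Threshold at Half the Kernel for Weakening Conflicting Information

Claude

*Autonomous unpublished manuscript*

## Abstract

*Disjunctive Maxi-Adjustment* (DMA) and *cardinality-maximizing revision* (CMR) resolve the conflicts in a stratified knowledge base by producing logically equivalent sets of disjunctions. Qi, Liu and Bell showed that CMR can produce fewer disjunctions, and left the general comparison open. In this paper, we ask how much conflict it takes to reverse this advantage. Disjunctions are counted without further logical simplification. Suppose that the kernel of a stratum has $n$ formulae, of which $k$ must be discarded. When $k\le n/2$, we prove that CMR is never larger than DMA, and we characterize equality. For all sufficiently large $n$ this threshold is exact: whenever $n/2<k\le n-2$, there is a knowledge base on which CMR is strictly larger. For arbitrary $n$, such a base exists whenever $n/2+2\le k\le n-2$. We also show that, for fixed $x>0$ and $k=n/2+(x+o(1))\sqrt n$, the worst ratio between the two sizes tends to $e^{2x^2}$.

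## 1 Introduction

One way to reason with an inconsistent stratified knowledge base is to compile it into a consistent classical base. The compiled base must be stored and queried, so its size matters. Two compilations of lexicographic inference (Benferhat et al. 1993) replace conflicting formulae by disjunctions of them. DMA (Benferhat et al. 2004) finds the kernel of a stratum, that is, the formulae involved in some conflict, and forms all their disjunctions of a suitable length. CMR (Qi et al. 2005) disjoins the largest consistent subsets of the stratum and removes the subsumed disjunctions.

Qi et al. (2005) gave cases in which CMR produces fewer formulae than DMA, and asked whether this holds in general. We will see that the size of CMR is the number of minimal transversals of an $r$-uniform hypergraph, where $r$ is the number of kernel formulae that can be retained. For fixed $r$, this number can grow exponentially (Moon and Moser 1965, Tomescu 1981, Cochefert et al. 2016), so counterexamples are easy to find. Exponential growth is also known for disjunctive representations of database repairs (Molinaro et al. 2009). With $r$ fixed, however, almost the whole kernel is discarded. This suggests a finer question: *how much of the kernel may be discarded before CMR can become larger than DMA?*

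In this paper, we show that the answer is one half, exactly so for all sufficiently large kernels, and up to an additive constant for all kernels. The guarantee up to one half comes from an inequality for minimal transversals in the style of Lubell (1966). Its cases of equality are complete hypergraphs and certain Steiner systems.

The harder task is to show that the guarantee fails immediately after one half. We use Turán systems, whose connection with monotone formulae appears in (Gurumukhani et al. 2024). We need an $r$-uniform system on $2r+1$ points with density below $2/(r+2)$. Density $O(1/r)$ for general Turán systems was first obtained by Pikhurko (2025), and the best published bound that we know is $4/(r+2)$ (Gao et al. 2026). This is too large by a factor of two. We close the gap, for large $r$ and about $2r$ points, with a construction based on Preparata codes.

Section 2 fixes the notation. Section 3 recalls DMA and CMR and expresses their sizes combinatorially. Section 4 constructs the Turán systems. The threshold is proved in Section 5, and Section 6 measures the gap beyond it. Section 7 concludes.

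## 2 Stratified Knowledge Bases and Hypergraphs

A *stratified knowledge base* is a sequence $K=(S_1,\dots,S_h)$ of finite sets of propositional formulae, listed by decreasing priority. It is revised by a consistent *sure formula* $\phi$. A *conflict* is a minimal inconsistent set of formulae.

An *$r$-uniform hypergraph* $\mathcal H$ on a finite set $V$ is a family of $r$-subsets of $V$, called *edges*. A *transversal* is a set that meets every edge, and $Tr(\mathcal H)$ denotes the family of minimal transversals. A set is *independent* if it contains no edge. The maximal independent sets are the complements of the minimal transversals. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$.

For $1\le r<n$, let $m(n,r)$ be the largest value of $|Tr(\mathcal H)|$ over nonempty $r$-uniform hypergraphs on $n$ vertices. A *Steiner system* $S(r-1,r,n)$ is an $r$-uniform hypergraph on $n$ vertices in which every $(r-1)$-set lies in exactly one edge.

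## 3 Two Approaches to Weakening

Both approaches start with $KB=\{\phi\}$ and process the strata in order. A stratum consistent with $KB$ is added unchanged. Consider a *step* at which $KB\cup S$ is inconsistent, where $S$ is the current stratum.

**Definition 1** *The kernel $C$ is the set of formulae of $S$ that belong to a conflict of $KB\cup S$. Let $\mathcal M$ be the family of largest subsets of $S$ consistent with $KB$. The parameters of the step are*
$$n=|C|,\qquad k=|S|-|A|\ \ (A\in\mathcal M),\qquad r=n-k.$$
*The hypergraph of the step is $\mathcal H=\{A\cap C:A\in\mathcal M\}$.*

Thus $k\ge1$ formulae of the kernel are discarded and $r$ are retained. The two approaches act as follows.

- **DMA** adds $S\setminus C$. It then adds all disjunctions of $j$ distinct formulae of $C$, for the least $j$ that preserves consistency. If there is no such $j\le n$, it adds no disjunction.
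- **CMR** forms all disjunctions obtained by choosing one formula from each member of $\mathcal M$. It adds those whose sets of disjuncts are inclusion-minimal. This is the reduced form $K_{CM}$ of (Qi et al. 2005).

We identify a disjunction with its set of disjuncts in $S$. No further simplification is made; in particular, tautologies are counted. Both approaches add $S\setminus C$, so we define the *size* of an approach at the step as the number of other formulae that it adds.

**Lemma 1** *The hypergraph $\mathcal H$ is $r$-uniform. The size of DMA is $\binom n{k+1}=\binom n{r-1}$, and the size of CMR is $|Tr(\mathcal H)|$. The two resulting bases are equivalent.*

**Proof:** If $A\in\mathcal M$ and $\chi\in S\setminus A$, then adding $\chi$ makes the consistent set $KB\cup A$ inconsistent. Hence $\chi\in C$. So every member of $\mathcal M$ contains $S\setminus C$, and $\mathcal H$ is $r$-uniform.

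An interpretation satisfies all disjunctions of $j$ formulae of $C$ iff it falsifies fewer than $j$ of these formulae. Therefore DMA uses $j=k+1$. The disjunctions of CMR are the minimal transversals of $\mathcal M$. These are the singletons of $S\setminus C$ and the members of $Tr(\mathcal H)$. In both cases, the models of the result are the models of $KB$ that satisfy some member of $\mathcal M$. ∎

It follows by induction that the two approaches meet each stratum with equivalent bases, and hence with the same $\mathcal M$. They can therefore be compared step by step, using the kernel found by DMA. If $r=0$, both sizes are $0$. If $r=1$, both are $1$.

**Lemma 2** *Let $1\le r<n$. Every nonempty $r$-uniform hypergraph on $n$ vertices with no vertex common to all edges is the hypergraph of a step, for a base with one consistent stratum. The largest size of CMR at a step with parameters $n,r$ is $m(n,r)$.*

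**Proof:** Regard the vertices as atoms, and put
$$S_1=V,\qquad \phi=\bigvee_{E\in\mathcal H}\ \bigwedge_{v\notin E}\neg v .$$
A subset of $V$ is consistent with $\phi$ iff it lies in an edge. Each vertex $v$ is missed by some edge $E$, and then $E+v$ together with $\phi$ contains a conflict involving $v$. So the kernel is $V$.

It remains to show that $m(n,r)$ is attained without a common vertex. If $v$ lies in every edge, add all sets $E-v+x$ with $E\in\mathcal H$ and $x\notin E$. Every maximal independent set containing $v$ remains one. The only other maximal independent set was $V-v$. Its loss is compensated, because every set $E-v$ with $E\in\mathcal H$ is now maximal independent. Repeating this removes all common vertices. ∎

**Example 1** *Let $S_1=\{a,b,c,d,e\}$ and $\phi=\neg(a\wedge b\wedge c)\wedge\neg((a\vee b\vee c)\wedge(d\vee e))$. Then $\mathcal M=\{\{a,b\},\{a,c\},\{b,c\},\{d,e\}\}$, so $n=5$ and $k=3$. DMA adds the five disjunctions of four atoms. CMR adds six disjunctions, each with two atoms from $\{a,b,c\}$ and one from $\{d,e\}$.*

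## 4 Turán Systems

A family $\mathcal A$ *covers* a set $B$ if $B-x\in\mathcal A$ for some $x\in B$. A *Turán $r$-system* on $n>r$ points is an $r$-uniform hypergraph that covers every $(r+1)$-set. Its *density* is its number of edges divided by $\binom nr$.

For every $n>r$, there are Turán $r$-systems of density at most

- $1/2$ when $r=2$ (two disjoint cliques of nearly equal size);
- $5/16$ when $r=4$ (Giraud 1990);
- $4/(r+2)$ for every $r\ge1$ (Gao et al. 2026, Theorem 1.1).

The following observation is standard.

**Lemma 3** *If there is a Turán $j$-system of density $\delta$ on $n$ points and $j\le r<n$, then there is a Turán $r$-system of density at most $\delta$ on these points.*

**Proof:** Order the points at random. Take the $r$-sets whose first $j$ points form an edge of the given system. Any $(r+1)$-set is covered by deleting one of its first $j+1$ points. The expected density is $\delta$. ∎

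Our construction uses two further published results.

**Preparata codes** (Preparata 1968). For $M=4^j-1$ with $j\ge2$, there is a set $P\subseteq\mathbb Z_2^M$ of size $2^{M+1}/(M+1)^2$ and minimum Hamming distance $5$.

**Pippenger's theorem** (see Alon and Spencer 2016, Theorem 4.7.1, where it is stated for covers). Consider hypergraphs of fixed uniformity, and let $D\to\infty$. Suppose that all degrees are $O(D)$, that all but an $o(1)$ fraction of them are $(1+o(1))D$, and that any two vertices lie in $o(D)$ common edges. Then there is a set of pairwise disjoint edges containing all but an $o(1)$ fraction of the vertices.

Fix $0<p<1$ and put $q=1-p$. A *$p$-random* set contains each point independently with probability $p$.

As in (Graham and Sloane 1980), a sum of labels will indicate which point to delete from a set. This fails when the indicated point is absent. We first try two points in one block. We then try four points in another block, arranging that this second attempt is paid for only when the first one fails.

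**Lemma 4** *Let $\varepsilon>0$. For every sufficiently large set $U$, of size $N$, there is a random family $\mathcal A$ of subsets of $U$ such that an independent $p$-random set $X\subseteq U$ satisfies*
$$\Pr[X\in\mathcal A]\le\frac{2+4q^2+\varepsilon}{N},\qquad \Pr[\mathcal A\text{ does not cover }X]\le q^6+\varepsilon .$$

**Proof:** Fix a Preparata code $P$ of length $M>6/\varepsilon$. Let $G=\mathbb Z_2^M\times\mathbb Z_b$ and $Q=|G|$, where $b$ is the largest integer for which $MQ\le N$. Ignoring the bounded number of remaining points, we take $U=\mathbb Z_M\times G$. Below, $M$ is fixed and $b\to\infty$.

For $g\in G$, write $g(i)$, $i\in\mathbb Z_M$, for its binary coordinates and $g(*)$ for its last coordinate. For $s=(s_l)\in G^M$, let $s-ge_w$ be the result of subtracting $g$ from $s_w$. Order $\mathbb Z_M$ as $0<\dots<M-1$.

*Step 1: the first attempt.* For $a,u\in\mathbb Z_M$, possibly equal, write $u\prec_s a$ if, in $\mathbb Z_2$,
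$$\sum_{l\notin\{a,u\}}s_l(a+u)=\begin{cases}1&\text{if }u<a,\\0&\text{otherwise.}\end{cases}$$
For $a\ne u$, exactly one of $u\prec_s a$ and $a\prec_s u$ holds, and the choice does not depend on $s_a$ or $s_u$. Define
$$F_a=\Big\{s\in G^M:\ u\prec_s a\text{ for all }u\in\mathbb Z_M,\ \ \sum_{l\ne a}s_l(*)=0\Big\}.$$
There is one equation for each coordinate of $G$, so $|F_a|=Q^{M-1}$.

Suppose that $w\ne u$ and $w\prec_s u$. Put
$$T_{w,u}(s)=\{g\in G: s-ge_w\in F_u\}.$$
The equation $w\prec_s u$ already holds and does not involve $s_w$. The other equations of $F_u$ determine every coordinate of $g$ except $g(u+w)$. Hence $T_{w,u}(s)$ has exactly two elements. It does not depend on $s_u$, and both its elements have last coordinate
$$\sum_{l\ne u}s_l(*).\tag{1}$$

*Step 2: the second attempt.* Fix $w\in\mathbb Z_M$ and $Y\subseteq G$. A *line* in direction $u\ne w$ consists of the $Q$ points obtained from some $s\in G^M$ by varying $s_u$. Call it *open* if $w\prec_s u$ and $T_{w,u}(s)\cap Y=\emptyset$. By Step 1, this depends only on the line. If $Y$ is $p$-random, a uniformly random line in any given direction is open with probability $\rho=q^2/2$.

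Let $\mathcal G_{w,Y}$ be the hypergraph whose vertices are the open lines. It has one edge for each point of $G^M$ whose $M-1$ lines are all open, and that edge consists of these lines. Its degrees are at most $Q$, and any two vertices share at most one edge.

For a line $\ell$ in direction $u_0$, let $\nu(Y,\ell)$ be the fraction of its points at which the other $M-2$ lines are all open. Choose $\ell$ uniformly in this direction, and choose two independent uniform points $s,s'$ on it. The $2(M-2)$ events
$$w\prec_s u,\qquad w\prec_{s'}u\qquad(u\ne w,u_0)$$
are independent, each with probability $1/2$. Indeed, different values of $u$ use different binary coordinates, and $s_{u_0},s'_{u_0}$ are independent and uniform.

Any two of the corresponding sums (1) have a uniformly distributed difference. So, with probability $1-o(1)$, those sets $T_{w,u}(s)$ and $T_{w,u}(s')$ that are defined are pairwise disjoint. Disjoint sets avoid $Y$ independently. Consequently,
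$$\mathbb E\,\nu=\rho^{M-2}+o(1),\qquad \mathbb E\,\nu^2=\rho^{2(M-2)}+o(1).$$
By the inequalities of Chebyshev and Markov, every $Y$ outside an exceptional event of probability $o(1)$ has $\nu(Y,\ell)=\rho^{M-2}+o(1)$ for all but an $o(1)$ fraction of the lines.

For such a $Y$, at least a fraction $\rho^{M-2}-o(1)$ of the lines in each direction are open. An open line $\ell$ has degree $\nu(Y,\ell)Q$. Thus Pippenger's theorem applies to $\mathcal G_{w,Y}$ with $D=\rho^{M-2}Q$. Apply it four times, deleting the selected edges each time. A deletion changes each degree by at most one.

Let $D_{w,Y}\subseteq G^M$ be the set of points corresponding to the selected edges, and put $D_{w,Y}=\emptyset$ for exceptional $Y$. For every other $Y$, all but an $o(1)$ fraction of the open lines contain four points of $D_{w,Y}$. The expected number of open lines is $(M-1)\rho Q^{M-1}$, so
$$\mathbb E\,|D_{w,Y}|\le4\rho Q^{M-1}=2q^2Q^{M-1}.$$

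*Step 3: the family.* For $X\subseteq U$, put $X_l=\{g:(l,g)\in X\}$. Choose independent uniform offsets $\alpha\in\mathbb Z_2^M$ and $\theta\in G^M$, and define
$$\pi(X)_l=\alpha_l+|X_l|\pmod 2,\qquad \sigma(X)_l=\theta_l+\sum_{g\in X_l}g.$$
Let $X\in\mathcal A$ iff, for some $a$,
$$\pi(X)\in P+e_a\quad\text{and}\quad\sigma(X)\in F_a\cup D_{a,X_a},$$
where $e_a$ is the $a$-th unit vector. For $p$-random $X$, the variables $\pi(X),\sigma(X),X_0,\dots,X_{M-1}$ are independent, and the first two are uniform. Therefore
$$\Pr[X\in\mathcal A]\le M\cdot\frac2{(M+1)^2}\cdot\frac{1+2q^2}{Q}\le\frac{2+4q^2}{MQ}.$$
This gives the first bound, since $MQ/N\to1$.

Since $P$ has minimum distance $5$, we have $\pi(X)\in P+e_w+e_u$ for a unique pair of distinct indices with probability $M(M-1)/(M+1)^2\ge1-3/M$. Put $s=\sigma(X)$, and name the indices so that $w\prec_s u$.

If $X_w$ contains some $g\in T_{w,u}(s)$, deleting $(w,g)$ gives a member of $\mathcal A$ with $a=u$. This attempt fails with probability $q^2$.

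When it fails, the line through $s$ in direction $u$ is open for $Y=X_w$. Outside an event of probability $o(1)$, there are then four labels $g$ with $s-ge_u\in D_{w,X_w}$. If $X_u$ contains one of them, deleting $(u,g)$ gives a member of $\mathcal A$ with $a=w$. These labels are determined independently of $X_u$, so all four are absent with probability $q^4$.

The total probability of failure is at most $3/M+q^6+o(1)$. ∎

The uncovered sets can now be treated by the recursion used in (Cooper et al. 2002, Pikhurko 2025).

**Proposition 1** *For each fixed $d\ge1$ and all sufficiently large $r$, there is a Turán $r$-system on $2r+d$ points of density less than $1.97/r$.*

**Proof:** Let $\kappa(n)$ be the least probability that a $p$-random subset of an $n$-set belongs to $\mathcal B$, over all families $\mathcal B$ that cover every nonempty subset.

Split the $n$-set into $U$ and $W$, with $|W|=\lfloor q^3n\rfloor$. Take $\mathcal A$ on $U$ from Lemma 4, and an optimal family $\mathcal B$ on $W$. Select a set $X$ if one of the following holds:

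1. $X\cap U\in\mathcal A$;
2. $\mathcal A$ does not cover $X\cap U$, and $X\cap W\in\mathcal B$;
3. $X\cap W=\emptyset$.

Every nonempty set $B$ is covered. Condition 3 handles $B\subseteq U$, condition 1 handles the case in which $\mathcal A$ covers $B\cap U$, and condition 2 handles the rest. Since $\varepsilon$ in Lemma 4 is arbitrary, taking expectations gives
$$\kappa(n)\le\frac{2+4q^2+o(1)}{|U|}+(q^6+o(1))\,\kappa(|W|)+q^{|W|}.$$
Thus $c_n=n\kappa(n)$ satisfies
$$c_n\le\frac{2+4q^2}{1-q^3}+o(1)+(q^3+o(1))\,c_{\lfloor q^3n\rfloor}.$$
The sequence is bounded by induction, and hence
$$\limsup_{n\to\infty} n\kappa(n)\le\frac{2+4q^2}{(1-q^3)^2}.$$
For $p=0.499$, the right side is less than $3.931$.

Now let $n=2r+d$. A $p$-random set has at most $r$ points with probability $1-o(1)$. So for some $j\le r$, the $j$-sets of an optimal family have density less than $3.94/n<1.97/r$. They form a Turán $j$-system, and Lemma 3 completes the proof. ∎

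## 5 The Two Sides of the Threshold

### 5.1 Case 1: at most half of the kernel is discarded

We begin with an inequality for minimal transversals. Its proof counts orderings, as in (Lubell 1966), and uses a witnessing edge for each excluded vertex, much as critical clauses are used in (Paturi et al. 1999).

**Lemma 5** *Every nonempty $r$-uniform hypergraph $\mathcal H$ on $n$ vertices, with $r\ge1$, satisfies*
$$\sum_{T\in Tr(\mathcal H)}\binom{n+1}{|T|}^{-1}\le\frac r{n+1}.$$

**Proof:** Given an ordering of the vertices, scan them in turn, accepting a vertex whenever the accepted set remains independent. The output is a maximal independent set.

Let $I$ be a maximal independent set, and put $t=|I|$ and $u=n-t\ge1$. For each $x\notin I$, fix an edge $E_x$ with $x\in E_x\subseteq I+x$. The following orderings output $I$.

- Those that begin with the vertices of $I$. There are $t!\,u!$ of them.
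- For each $x\notin I$, those that begin with the vertices of $I+x$, where $x$ is last within $E_x$ but is not last within $I+x$. There are $\big((t+1)!/r-t!\big)(u-1)!$ of them for each $x$.

These families are disjoint. Together they contain
$$\frac{(t+1)!\,u!}{r}=\frac{(n+1)!}{r\binom{n+1}{u}}$$
orderings. The sum over all $I$ is at most $n!$. ∎

**Lemma 6** *Let $\mathcal H$ be a Turán $r$-system on $2r$ points with exactly $\binom{2r}{r-1}$ maximal independent sets. Then $\mathcal H$ contains all $r$-sets or is a Steiner system $S(r-1,r,2r)$.*

**Proof:** We use a double count of the kind found in (de Caen 1983). Let $\mathcal F$ be the family of $r$-sets that are not edges, and suppose it is nonempty. Let $\partial\mathcal F$ be the family of their $(r-1)$-subsets. The maximal independent sets are the members of $\mathcal F$ and the $(r-1)$-sets outside $\partial\mathcal F$. Hence $|\mathcal F|=|\partial\mathcal F|$.

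For $Z\in\partial\mathcal F$, let $a_Z$ be the number of members of $\mathcal F$ containing $Z$. Then $\sum_Z a_Z=r|\mathcal F|=r|\partial\mathcal F|$. The number of pairs $(F,E)\in\mathcal F\times\mathcal H$ with $|F\cap E|=r-1$ is
$$\sum_Z a_Z(r+1-a_Z)=r|\mathcal F|-\sum_Z(a_Z-r)^2 .$$
This number is also at least $r|\mathcal F|$, because for each $F\in\mathcal F$, each of the $r$ sets $F+x$ with $x\notin F$ contains an edge. So every $a_Z$ equals $r$, and each such $F+x$ contains exactly one edge. In particular, every member of $\partial\mathcal F$ lies in exactly one edge.

Let $Z\in\partial\mathcal F$ and $Z'=Z-y+x$, where $y\in Z$ and $x\notin Z$. If $Z+x\in\mathcal F$, then $Z'\in\partial\mathcal F$. Otherwise $Z+x$ is the only edge containing $Z$. Take $z\notin Z+x$. Then $Z+z\in\mathcal F$, so $Z+x$ is the only edge in $Z+z+x$. Hence $Z'+z\in\mathcal F$, and again $Z'\in\partial\mathcal F$. Thus $\partial\mathcal F$ is closed under exchanges, and so it contains all $(r-1)$-sets. ∎

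These two lemmas give the positive half of our answer.

**Theorem 1** *At every step with $k\le n/2$, the size of CMR is at most the size of DMA. Equality holds iff $\mathcal H$ contains all $r$-subsets of the kernel, or $k=r$ and $\mathcal H$ is a Steiner system $S(r-1,r,2r)$.*

**Proof:** Every set of $r-1$ vertices is independent, so every minimal transversal $T$ has $|T|\le k+1$. Since $k\le r$, we have $\binom{n+1}{|T|}\le\binom{n+1}{k+1}$. Lemma 5 gives
$$|Tr(\mathcal H)|\le\frac r{n+1}\binom{n+1}{k+1}=\binom n{r-1}.$$

Suppose equality holds. If $k<r$, every $T$ must have size $k+1$, so no $r$-set is independent. If $k=r$, every $T$ must have size $k$ or $k+1$. Then no $(r+1)$-set is independent, and Lemma 6 applies.

Conversely, the complete hypergraph gives equality. A Steiner system $S(r-1,r,2r)$ has $\binom{2r}{r-1}/r$ edges. Each edge lies in $r$ sets of size $r+1$, and no such set contains two edges. So all $\binom{2r}{r+1}$ of these sets are covered. Every non-edge of size $r$ is therefore maximal independent, and there are $\binom{2r}r-\binom{2r}{r-1}/r=\binom{2r}{r-1}$ of them. ∎

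**Corollary 1** *If at most half of the kernel is discarded at every step, then CMR adds no more formulae in total than DMA.*

**Example 2** *Let $S_1=\{a,b,c,d\}$ and $\phi=\neg((a\vee b)\wedge(c\vee d))$. Here $\mathcal H=\{\{a,b\},\{c,d\}\}$ is a Steiner system $S(1,2,4)$. CMR adds $a\vee c$, $a\vee d$, $b\vee c$ and $b\vee d$. DMA adds the four disjunctions of three atoms.*

### 5.2 Case 2: more than half of the kernel is discarded

**Lemma 7** *Let $r\ge2$, $k\ge1$ and $n=r+k$. Suppose there is a Turán $r$-system on $n$ points of density $\delta<(k-r+1)/(k+1)$. Then $m(n',r)>\binom{n'}{r-1}$ for every $n'\ge n$.*

**Proof:** Every $r$-set outside the system is maximal independent. Hence
$$m(n,r)\ge(1-\delta)\binom nr>\frac r{k+1}\binom nr=\binom n{r-1}.$$
Given any $r$-uniform hypergraph on $n$ vertices, add a vertex $v$ and make every $r$-set containing $v$ an edge. The old maximal independent sets have at least $r-1$ vertices, so they remain maximal. The $(r-1)$-sets containing $v$ are also maximal independent. Thus $m(n+1,r)\ge m(n,r)+\binom n{r-2}$. The claim follows by induction and Pascal's rule. ∎

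Combining Lemma 7 with Section 4 gives the negative half.

**Theorem 2** *There is a constant $r_0$ with the following property. Let $r\ge2$, and suppose that $k\ge r+4$, or that $k\ge r+1$ and $r\ge r_0$. Then there is a step with parameters $k,r$ at which CMR is strictly larger than DMA. The knowledge base can be taken to be a single stratum of atoms.*

**Proof:** By Lemmas 1, 2 and 7, it suffices to find suitable Turán systems for $k=r+4$ and for $k=r+1$.

For $k=r+4$, we need density less than $5/(r+5)$. Using Lemma 3, the bound $1/2$ suffices for $r=2,3$, and the bound $5/16$ suffices for $4\le r\le10$. The bound $4/(r+2)$ suffices for $r\ge11$.

For $k=r+1$, we need density less than $2/(r+2)$. Proposition 1 provides this for all sufficiently large $r$. ∎

**Corollary 2** *For all sufficiently large $n$ and all $1\le k\le n$, the following are equivalent:*

1. *CMR is no larger than DMA at every step that discards $k$ formulae from a kernel of size $n$;*
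2. *$k\le n/2$ or $k\ge n-1$.*

**Proof:** Theorem 1 and the cases $r\le1$ show that 2 implies 1. Now let $n\ge2r_0+3$ and $n/2<k\le n-2$. Then $k>r\ge2$, and either $k\ge r+4$ or $r\ge(n-3)/2\ge r_0$. So Theorem 2 applies. ∎

## 6 Beyond the Threshold

The minimal transversals form an antichain, so the size of CMR never exceeds $\binom n{\lfloor n/2\rfloor}$. We show that, just beyond the threshold, CMR can come close to this bound, and we determine the order of the shortfall. The construction adapts the comparison between two halves of a set introduced in (Gao et al. 2026).

**Theorem 3** *There is an absolute constant $c$ such that, for all $k\ge r\ge1$ and $n=k+r$,*
$$1-c\,\frac{k-r+1}{n}\ \le\ \frac{m(n,r)}{\binom n{\lfloor n/2\rfloor}}\ \le\ 1-\frac{k-r+1}{n+1}.$$

**Proof:** The upper bound follows from Lemma 5 and $\binom{n+1}{j}\le2\binom n{\lfloor n/2\rfloor}$.

For the lower bound, put $t=\lfloor n/2\rfloor$, $R=t+1-r$ and $\delta=8R/n$. We have $1\le R\le k-r+1$. By taking $c\ge16$, we may assume $\delta\le1/2$.

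Split the vertices into two nearly equal parts $V_1,V_2$. For each $i$ and each $Y\subseteq V_i$, choose an independent exponential random variable $\xi_i(Y)$ with mean $\binom{|Y|+R}R$. Let $\tau_i(X)$ be the least $\xi_i(Y)$ over the sets $Y$ obtained by deleting $R$ points from $X\cap V_i$, or $\infty$ if there is none. When $|X\cap V_i|\ge R$, this variable is exponential with mean $1$. Make an $r$-set $E$ an edge if, for some $i\in\{1,2\}$,
$$\xi_i(E\cap V_i)\le\min\{\tau_{3-i}(E),\,1/\delta\}.\tag{2}$$

Fix a $t$-set $X$ with at least $n/8$ points in each part. By Chebyshev's inequality, all but an $O(1/n)$ fraction of the $t$-sets have this property.

With probability at least $1-2e^{-1/\delta}\ge1-2\delta$, both $\tau_1(X)$ and $\tau_2(X)$ are at most $1/\delta$. Suppose this holds, and let $B=X+x$ with $x\notin X$. One part of $B$ is unchanged, so the smaller of $\tau_1(B),\tau_2(B)$ is at most $1/\delta$. Deleting the $R$ points that attain this minimum leaves an edge. Thus every proper superset of $X$ contains an edge.

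Next consider edges inside $X$ that satisfy (2) for a given $i$. Such an edge omits $j$ points of $X\cap V_{3-i}$ and $R-1-j$ points of $X\cap V_i$, for some $0\le j<R$. Put $z=|X\cap V_i|$. The least relevant value of $\xi_i$ is exponential with rate
$$\lambda_j=\binom z{R-1-j}\Big/\binom{z+1+j}R\le\Big(\frac R{z+1}\Big)^{j+1}\le\delta^{j+1}.$$
For $j=0$, this value must be at most the independent variable $\tau_{3-i}(X)$, which has probability at most $\lambda_0\le\delta$. For $j\ge1$, it must be at most $1/\delta$, which has probability at most $\delta^j$. Summing over $i$ and $j$, the set $X$ contains an edge with probability at most $6\delta$.

So $X$ is maximal independent with probability at least $1-8\delta$. The expected number of maximal independent $t$-sets is therefore at least $(1-O(R/n))\binom nt$. ∎

By Lemmas 1 and 2, the worst ratio between the sizes of CMR and DMA is $m(n,r)/\binom n{k+1}$. Theorem 3 and Stirling's formula give its limit.

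**Corollary 3** *Fix $x>0$. If $n\to\infty$ and $k=n/2+(x+o(1))\sqrt n$, then the largest ratio of the size of CMR to the size of DMA, over steps with parameters $n,k$, tends to $e^{2x^2}$.*

The disjunctions of CMR can be shorter than those of DMA. It is therefore natural also to compare their *lengths* at a step, meaning the total numbers of disjuncts in the formulae counted by the size. For large $r$, this moves the threshold from $k=r$ only to $k=r+1$.

**Proposition 2** *If $k\le r+1$, the length of CMR is at most that of DMA. For all sufficiently large $r$ and every $k\ge r+2$, there is a step at which it is strictly greater.*

**Proof:** We may assume $r\ge1$. The length of DMA is $(k+1)\binom n{k+1}=r\binom nk$. If $k\le r+1$, every minimal transversal satisfies
$$|T|\binom{n+1}{|T|}=(n+1)\binom n{|T|-1}\le(n+1)\binom nk .$$
Lemma 5 then gives $\sum_T|T|\le r\binom nk$.

Now let $k\ge r+2$. A Turán $r$-system of density $\delta$ on $n$ points has no vertex common to all edges, so Lemma 2 realizes it as a step. At this step the length of CMR is at least $k(1-\delta)\binom nk$. It suffices to have $\delta<(k-r)/k$. For large $r$, Proposition 1 gives this when $2\le k-r\le4$, and the bound $4/(r+2)$ gives it when $k-r\ge5$. ∎

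## 7 Conclusions

We have compared the sizes of CMR and DMA in terms of the part of the kernel that must be discarded. When this part is at most one half, CMR is never larger. For all sufficiently large kernels, this guarantee fails as soon as more than half is discarded, provided that at least two formulae are retained. Just beyond the threshold, the worst ratio grows on the scale $\sqrt n$ and has limit $e^{2x^2}$.

We have not computed the constant $r_0$. Theorems 1 and 2 leave undecided finitely many pairs, those with $2\le r<r_0$ and $r<k\le r+3$. Example 1 and the induction in Lemma 7 settle $r=2$, and we expect the threshold to be exact for every $r\ge2$. Our constructions also use long sure formulae. It would be interesting to locate the threshold when the sure formula is short, or when every conflict has bounded size.
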